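\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\re}{Re}

\title{A Short Proof of the Capture Bounds\\ for a Random Walk on a Cycle Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hunter moves with speed at most one on a cycle graph with $N$ vertices.
A rabbit starts at a uniform vertex and independently follows a symmetric, strongly aperiodic random walk whose steps have characteristic function $1-c_*|\theta|^\beta+O(|\theta|^{\beta+\varepsilon})$.
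Ikeda, Fukai and Mizoguchi proved that the probability of capture within $N$ steps is bounded below by a positive constant if $0<\beta<1$, has order $1/\log N$ if $\beta=1$, and is at least of order $N^{-(\beta-1)/\beta}$ if $1<\beta\le2$.
We give a short, self-contained proof of their theorem, including the leading constant of the lower bound for $\beta=1$.
All the bounds come from one first-order recursion: the triangle inequality gives the lower bounds, and the Cauchy--Schwarz inequality gives the upper bound.
No local limit theorem or other estimate of transition probabilities is used.
For $\beta=1$ the same argument gives the asymptotically optimal constant in the upper bound.
\end{abstract}

\section{Introduction}

The Hunter vs.\ Rabbit game is a pursuit game on a graph in which neither player sees the other.
In each round the hunter stays in place or crosses one edge, while the rabbit may jump anywhere.
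The rabbit is caught when the two occupy the same vertex.
On a cycle with $N$ vertices, the basic quantity is the probability that this happens in the first $N$ rounds.

Adler, R\"acke, Sivadasan, Sohler and V\"ocking \cite{adler} showed that a particular heavy-tailed random walk keeps this probability at $O(1/\log N)$ against every hunter, and that this order is optimal.
Babichenko, Peres, Peretz, Sousi and Winkler \cite{bppsw} obtained a Cauchy-like rabbit from the planar simple random walk and related the game to Kakeya sets.
These works treat specific rabbits.
Ikeda, Fukai and Mizoguchi \cite{ifm} treated all symmetric, strongly aperiodic walks with characteristic function $1-c_*|\theta|^\beta+O(|\theta|^{\beta+\varepsilon})$.
Their main result is Theorem~\ref{thm:main} below.

The proof in \cite{ifm} first compares the capture probability with sums of largest and smallest transition probabilities.
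The largest ones are estimated by Fourier inversion on the cycle.
The smallest ones, needed for the upper bound, are the harder part.
They are estimated by proving a stable local limit theorem with an error term and then using the formula for the Cauchy density.
The upper bound in \cite{bppsw} also rests on a pointwise lower bound for transition probabilities, proved there for the special walk at hand.

In this paper we do not estimate transition probabilities at all.
We let the rabbit continue after capture and take the Fourier coefficients $a_n(\theta)$ of its position relative to the hunter, on the event that it has been caught by time $n$.
If $p_n$ is the probability of first capture at time $n$, then
\[
a_n=\lambda_na_{n-1}+p_n,\qquad \sum_\theta a_n(\theta)=1 ,
\]
where $\lambda_n$ is the characteristic function of one relative step.
Taking absolute values in the recursion gives the lower bounds.
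Taking squares gives the upper bound.
What remains is to sum powers of $j$.

Several ingredients have earlier sources.
Our lower bound is the first-entrance argument of \cite{ifm}, carried out one frequency at a time, and the sums that result are essentially those of \cite[Section 6]{ifm}.
Bounding a hitting probability through the energy of the hitting distribution is a classical idea of potential theory; see the proof of Theorem~2.2 in Benjamini, Pemantle and Peres \cite{bpp}.
Our inequality \eqref{eq:energy} is a Fourier form of that idea (Remark~\ref{rem:energy}).
The step that replaces the local limit theorem is to write the energy at each frequency as a sum of squares and bound it from below by the recursion itself.
We have not found this argument in the literature on the game.
No result from the cited papers is used in our proofs.

\section{Statements of Results}

Let $X_1,X_2,\ldots$ be independent, identically distributed integer-valued random variables, and put
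\[
S_n=X_1+\cdots+X_n,\qquad \phi(\theta)=\EE\, e^{i\theta X_1}.
\]
Fix $N\ge2$, and let $X_0$ be uniform on $\{0,\ldots,N-1\}$ and independent of the steps.
At time $n$ the rabbit is at $X_0+S_n$ modulo $N$.
A \emph{hunter path} is a sequence $y=(y_1,\ldots,y_N)\in\Z^N$ with $|y_{n+1}-y_n|\le1$ for $1\le n<N$.
Its capture probability is
\[
P_N(y)=\PP\{X_0+S_n\equiv y_n \ (\mathrm{mod}\ N)\text{ for some }1\le n\le N\}.
\]

\begin{definition}
We use the three conditions of \cite{ifm}.
\begin{itemize}
\item[(A1)] (Strong aperiodicity.) For every $m\in\Z$, the set $\{m+k:\PP\{X_1=k\}>0\}$ generates the group $\Z$.
\item[(A2)] (Symmetry.) $X_1$ and $-X_1$ have the same law. In particular, $\phi$ is real.
\item[(A3)] For some $\beta\in(0,2]$, $c_*>0$ and $\varepsilon>0$, we have
$\phi(\theta)=1-c_*|\theta|^\beta+O(|\theta|^{\beta+\varepsilon})$ as $\theta\to0$.
\end{itemize}
\end{definition}

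\begin{theorem}[{\cite[Theorem 1]{ifm}}]\label{thm:main}
Under (A1)--(A3) there are positive constants $c_1,\ldots,c_4$, depending only on the law of $X_1$, such that the following hold for every $N\ge2$ and every hunter path $y$.
\begin{itemize}
\item[(I)] If $\beta\in(0,1)$, then $P_N(y)\ge c_1$.
\item[(II)] If $\beta=1$, then
\[
\frac{1}{\frac{1}{c_*\pi}\log N+c_2}\le P_N(y)\le\frac{c_3}{\log N}.
\]
\item[(III)] If $\beta\in(1,2]$, then $P_N(y)\ge c_4N^{-(\beta-1)/\beta}$.
\end{itemize}
\end{theorem}

The constants do not depend on $y$, so conditioning on the hunter's path gives the following.

\begin{corollary}
Under (A1)--(A3), the bounds of Theorem~\ref{thm:main} also hold for a random hunter path that is independent of the rabbit.
\end{corollary}

For $\beta=1$ the method also identifies, to leading order, the worst and the best hunter paths.

\begin{proposition}\label{prop:sharp}
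Assume (A1)--(A3) with $\beta=1$. As $N\to\infty$,
\begin{align}
\min_yP_N(y)&\sim P_N(0,0,\ldots,0)\sim\frac{\pi c_*}{\log N},\label{eq:min}\\
\max_yP_N(y)&\sim P_N(1,2,\ldots,N)\sim\frac{\pi(c_*+1/c_*)}{\log N},\label{eq:max}
\end{align}
where $y$ ranges over hunter paths.
\end{proposition}

The relation \eqref{eq:min} is already contained in \cite[Theorem 1 and Remark 3]{ifm}.
The constant in \eqref{eq:max} is one quarter of the constant obtained there for large $N$.
Proposition~\ref{prop:sharp} is proved in the Appendix and is not needed for Theorem~\ref{thm:main}.

\section{Upper bounds and Lower bounds}

In this section we bound $P_N(y)$ on both sides directly in terms of $\phi$. Put
\[
\Theta=\{2\pi j/N: j\in\Z,\ -N/2<j\le N/2\},\qquad \Theta^*=\Theta\setminus\{0\}.
\]

\begin{proposition}\label{prop:bounds}
Suppose that $\phi$ is real and that $|\phi(\theta)|<1$ for $0<|\theta|\le\pi$.
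Let $y\in\Z^N$ satisfy $|y_{n+1}-y_n|\le v$ for $1\le n<N$, and write $p=P_N(y)$. Then $p>0$,
\begin{equation}\label{eq:lower}
\frac1p\le1+\sum_{\theta\in\Theta^*}\min\Big\{1,\frac{1}{N(1-|\phi(\theta)|)}\Big\},
\end{equation}
and
\begin{equation}\label{eq:upper}
\frac2p\ge\sum_{\theta\in\Theta^*}\frac{1}{1+Ng(\theta)},
\qquad\text{where}\quad g(\theta)=\frac{(1-\phi(\theta))^2+v^2\theta^2}{1-\phi(\theta)^2}.
\end{equation}
\end{proposition}

\begin{proof}
Set $y_0=y_1$, $S_0=0$ and $W_n=X_0+S_n-y_n$.
Let $T$ be the first $n\in\{1,\ldots,N\}$ for which $N$ divides $W_n$, with $T=\infty$ if there is none.
Put $p_n=\PP\{T=n\}$, so that $p=p_1+\cdots+p_N\ge p_1=1/N$.
For $\theta\in\Theta$ define
\[
a_n=a_n(\theta)=\EE\big[e^{i\theta W_n}\mathbf 1_{\{T\le n\}}\big],\qquad
\lambda_n=\lambda_n(\theta)=\phi(\theta)e^{-i\theta(y_n-y_{n-1})}.
\]
Then $a_0=0$, and for $1\le n\le N$,
\begin{gather}
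a_n=\lambda_na_{n-1}+p_n,\label{eq:rec}\\
\sum_{\theta\in\Theta}a_n(\theta)=1.\label{eq:sum}
\end{gather}
For \eqref{eq:rec}, split $\{T\le n\}$ into $\{T\le n-1\}$ and $\{T=n\}$.
The step $X_n$ is independent of $(W_{n-1},\mathbf 1_{\{T\le n-1\}})$, and $e^{i\theta W_n}=1$ on $\{T=n\}$.
For \eqref{eq:sum}, the sum $\sum_{\theta\in\Theta}e^{i\theta W_n}$ equals $N$ if $N$ divides $W_n$, and $0$ otherwise.
The first case implies $T\le n$, and it has probability $1/N$ because $X_0$ is uniform.

\medskip
\noindent\emph{The lower bound.}
Let $A(\theta)=\sum_{n=1}^N|a_n|$.
Since $|a_n|\le p$, we have $A\le Np$.
By \eqref{eq:rec}, we also have $A\le|\phi|A+p$.
Hence \eqref{eq:sum} gives
\[
N\le\sum_{\theta\in\Theta}A(\theta)\le Np+\sum_{\theta\in\Theta^*}\min\Big\{Np,\frac{p}{1-|\phi(\theta)|}\Big\},
\]
which is \eqref{eq:lower}.

\medskip
\noindent\emph{The upper bound.}
By \eqref{eq:rec}, $|a_n-p_n|^2=\phi^2|a_{n-1}|^2$. Therefore
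\[
\cE(\theta):=|a_N|^2+(1-\phi^2)\sum_{n=1}^{N-1}|a_n|^2
=\sum_{n=1}^N\big(|a_n|^2-|a_n-p_n|^2\big)\le2\sum_{n=1}^Np_n\re a_n .
\]
Summing over $\theta$ and using \eqref{eq:sum}, we get
\begin{equation}\label{eq:energy}
\sum_{\theta\in\Theta}\cE(\theta)\le2p.
\end{equation}
On the other hand, summing \eqref{eq:rec} over $n$ gives
\[
p=a_N+\sum_{n=1}^{N-1}(1-\lambda_{n+1})a_n .
\]
For real $t$ we have $|1-\phi e^{it}|^2=(1-\phi)^2+2\phi(1-\cos t)\le(1-\phi)^2+t^2$.
So for $\theta\in\Theta^*$ the Cauchy--Schwarz inequality yields
\[
p^2\le\cE(\theta)\Big(1+\sum_{n=1}^{N-1}\frac{|1-\lambda_{n+1}|^2}{1-\phi^2}\Big)\le\cE(\theta)\,\big(1+Ng(\theta)\big).
\]
Inserting this lower bound for $\cE(\theta)$, together with $\cE(0)\ge0$, in \eqref{eq:energy} proves \eqref{eq:upper}.
\end{proof}

\begin{remark}\label{rem:energy}
Solving \eqref{eq:rec} shows that $\cE(\theta)=\sum_{m,n}p_mp_n\phi(\theta)^{|n-m|}\cos(\theta(y_n-y_m))$.
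Thus the left side of \eqref{eq:energy} is $N$ times the energy of $(p_n)$ for the kernel $\PP\{S_{|n-m|}\equiv y_n-y_m\ (\mathrm{mod}\ N)\}$.
This is the link with \cite{bpp}. The proof does not use it.
\end{remark}

\section{Fourier transform}

In this section we record what the assumptions say about $\phi$.
From now on $c$ and $C$ denote positive constants that depend only on the law of $X_1$, and $C$ may change from line to line.

\begin{proposition}\label{prop:phi}
Under (A1)--(A3), for $0<|\theta|\le\pi$,
\begin{gather}
c|\theta|^\beta\le1-|\phi(\theta)|\le1-\phi(\theta)\le C|\theta|^\beta,\label{eq:phi1}\\
\frac{1}{1-|\phi(\theta)|}\le\frac{1}{c_*|\theta|^\beta}+C|\theta|^{\varepsilon-\beta}.\label{eq:phi2}
\end{gather}
\end{proposition}

\begin{proof}
We first recall the standard reason why $|\phi(\theta)|<1$ in this range \cite[\S7]{spitzer}.
If $|\phi(\theta)|=1$, then $e^{i\theta X_1}$ is almost surely constant.
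The group $\{m\in\Z:e^{i\theta m}=1\}$ then contains all differences of possible values of $X_1$.
By (A1) it is $\Z$, so $\theta\in2\pi\Z$.

Near $0$ we have $|\phi|=\phi$.
By (A3), the functions $(1-|\phi(\theta)|)/|\theta|^\beta$ and $(1-\phi(\theta))/|\theta|^\beta$ therefore extend to positive continuous functions on $[-\pi,\pi]$, both equal to $c_*+O(|\theta|^\varepsilon)$.
Their minima and maxima give \eqref{eq:phi1}.
The reciprocal of the first is $1/c_*+O(|\theta|^\varepsilon)$ on $[-\pi,\pi]$, which gives \eqref{eq:phi2}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We apply Proposition~\ref{prop:bounds} with $v=1$.
The points of $\Theta^*$ have the form $\pm2\pi j/N$ with $1\le j\le N/2$.

\medskip
\noindent\emph{Parts (I) and (III).}
By \eqref{eq:lower} and \eqref{eq:phi1},
\[
\frac1p\le1+2\sum_{j=1}^N\min\{1,CN^{\beta-1}j^{-\beta}\}
\le1+2\int_0^N\min\{1,CN^{\beta-1}x^{-\beta}\}\,dx .
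\]
If $\beta<1$, the integral is at most $C/(1-\beta)$, and (I) follows.
If $\beta>1$, the substitution $x=N^{(\beta-1)/\beta}u$ bounds it by $N^{(\beta-1)/\beta}\int_0^\infty\min\{1,Cu^{-\beta}\}\,du$.
The last integral is finite, and (III) follows.

\medskip
\noindent\emph{Part (II).}
Let $\beta=1$. We may assume $\varepsilon\le1$.
By \eqref{eq:lower} and \eqref{eq:phi2},
\[
\frac1p\le1+2\sum_{j=1}^N\Big(\frac{1}{2\pi c_*j}+CN^{-\varepsilon}j^{\varepsilon-1}\Big)
\le1+\frac{1+\log N}{c_*\pi}+\frac{2C}{\varepsilon},
\]
which is the lower bound.
For the upper bound, \eqref{eq:phi1} and $1-\phi^2\ge1-|\phi|$ give $g(\theta)\le C|\theta|$.
By \eqref{eq:upper},
\[
\frac2p\ge\sum_{1\le j\le N/2}\frac{1}{1+Cj}\ge\frac{\log(\lfloor N/2\rfloor+1)}{1+C}\ge\frac{\log N}{2(1+C)},
\]
since $\lfloor N/2\rfloor+1\ge(N+1)/2\ge\sqrt N$.
This proves Theorem~\ref{thm:main}. \qed

\begin{remark}
Inequality \eqref{eq:upper} also recovers the fact \cite[Proposition 1]{ifm} that the order in (III) is attained by a hunter who does not move.
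With $v=0$ we have $g=(1-\phi)/(1+\phi)\le C|\theta|^\beta$, because $1+\phi$ is positive and continuous on $[-\pi,\pi]$.
Hence each term of \eqref{eq:upper} with $1\le j\le\frac12N^{(\beta-1)/\beta}$ is bounded below by a positive constant, and $p=O(N^{-(\beta-1)/\beta})$.
\end{remark}

\section{Conclusion and Future works}

Under (A1)--(A3), all the bounds of Ikeda, Fukai and Mizoguchi follow from the two identities \eqref{eq:rec} and \eqref{eq:sum}.
Their paper ends by asking for the best and the worst strategies of the hunter.
For $\beta=1$, and for the probability of capture by time $N$, Proposition~\ref{prop:sharp} answers this to leading order: running in one direction is best, and standing still is worst.
We do not determine the exact optimizers for a fixed $N$, or the best hunter when $\beta\ne1$.

\section*{Appendix}

\noindent\textbf{Proof of Proposition~\ref{prop:sharp}.}
Suppose that $f$ is real and continuous on $[-\pi,\pi]\setminus\{0\}$, and that $|\theta|f(\theta)\to L$ as $\theta\to0$. Then
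\begin{equation}\label{eq:harm}
\frac1N\sum_{\theta\in\Theta^*}f(\theta)=\Big(\frac L\pi+o(1)\Big)\log N .
\end{equation}
Indeed, for fixed $\delta\in(0,\pi)$ the terms with $|\theta|\ge\delta$ contribute $O(1)$, while the sum of $1/(N|\theta|)$ over the other terms is $\pi^{-1}\log N+O(1)$.

Let $v\in\{0,1\}$.
By (A3), $|\theta|/g(\theta)\to2c_*/(c_*^2+v^2)$ as $\theta\to0$.
By \eqref{eq:phi1}, $g\ge(1-\phi)/(1+\phi)\ge c|\theta|/2$, so $\sum_{\theta\in\Theta^*}(Ng(\theta))^{-2}=O(1)$.
Since $1/(1+x)\ge1/x-1/x^2$ for $x>0$, it follows from \eqref{eq:upper} and \eqref{eq:harm} that
\begin{equation}\label{eq:sharpup}
P_N(y)\le\frac{\pi(c_*^2+v^2)/c_*+o(1)}{\log N},
\end{equation}
uniformly over paths with $|y_{n+1}-y_n|\le v$.
The case $v=0$ and the lower bound in Theorem~\ref{thm:main}(II) give \eqref{eq:min}.

For \eqref{eq:max} it remains to match \eqref{eq:sharpup}, with $v=1$, for the path $y_n=n$.
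Here \eqref{eq:rec} gives $a_n=\sum_{k=1}^np_k\lambda^{n-k}$, where $\lambda=\phi(\theta)e^{-i\theta}$.
Also $\sum_{\theta\in\Theta}\lambda^m=N\,\PP\{S_m\equiv m\ (\mathrm{mod}\ N)\}\ge0$.
So \eqref{eq:sum} yields
\[
N=\sum_{k=1}^Np_k\sum_{m=0}^{N-k}\sum_{\theta\in\Theta}\lambda^m
\le p\sum_{m=0}^{N-1}\sum_{\theta\in\Theta}\lambda^m
=p\Big(N+\sum_{\theta\in\Theta^*}\re\frac{1-\lambda^N}{1-\lambda}\Big).
\]
By \eqref{eq:phi1}, $|\lambda^N/(1-\lambda)|\le e^{-cN|\theta|}/(c|\theta|)$, and the sum of this over $\Theta^*$ is $O(N)$.
By (A3), $1-\lambda=c_*|\theta|+i\theta+o(|\theta|)$, so $|\theta|\re\frac{1}{1-\lambda}\to c_*/(c_*^2+1)$.
Now \eqref{eq:harm} gives
\[
\frac1p\le\Big(\frac{c_*}{\pi(c_*^2+1)}+o(1)\Big)\log N ,
\]
and \eqref{eq:max} follows. \qed

\end{document}
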